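# Polynomial-Time Posterior Sampling and Inference for Fixed Deep Neyman-Scott Processes with Bounded Gamma or Weibull Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Neyman-Scott processes (DNSPs) explain observed events through several layers of hidden Poisson processes. The existing posterior samplers converge, but they come with no polynomial bound on their running time. In this paper, we fix a temporal DNSP of any depth and any widths, with bounded Gamma or Weibull kernels. We give a randomized algorithm that, for every data set, estimates the marginal likelihood with expected relative error $\varepsilon$ and samples all hidden layers within total variation distance $\varepsilon$ of the posterior. The number of real-arithmetic operations is polynomial in the number of events, the window length, the base rates, and the reciprocals of $\varepsilon$, the first event time and the top-layer rates. The degree of the polynomial is an absolute constant, so the depth, the widths and the kernels affect only a multiplicative factor. Unless NP = RP, no algorithm is also polynomial in the widths. For a fixed architecture and a compact parameter box that keeps free shape parameters above one, we also obtain approximate global likelihood maximization in polynomial time.

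**Keywords:** Neyman-Scott processes, hierarchical model, posterior sampling, marginal likelihood, computational complexity

## 1. Introduction

A hierarchical model is useful only if its hidden layers can be inferred from data. Neyman-Scott processes (NSPs) (Neyman and Scott, 1958) are hierarchical models in which hidden events trigger observed events. Hong and Shelton (2022, 2023) and Hong, Shelton, and Zhu (2024) stack such processes into deep networks and apply them to earthquakes, homicides and retweets.

Most inference methods for NSPs treat one hidden layer. They include birth-death samplers (Møller and Waagepetersen, 2003), collapsed Gibbs samplers (Wang et al., 2023) and split-merge samplers (van Lieshout and Lu, 2026). Exact recursions exist for some related count models with a one-dimensional Markov state (Shephard and Yang, 2016; Winner and Sheldon, 2016). The closest work to ours is that of Hong et al. (2024), who prove that their virtual-event sampler for DNSPs converges in total variation. They give no rate, name computational cost as their main limitation, and ask for inference algorithms that avoid reversible jump MCMC.

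This raises the question of whether *any* algorithm can perform inference in a DNSP efficiently. The number of hidden events is unbounded, and a Weibull kernel makes the future depend on the whole hidden history. In addition, a burst of $n$ observed events has exponentially many genealogies. To our knowledge, no worst-case polynomial bound was known for an NSP with more than one hidden layer.

We prove such a bound for every fixed temporal DNSP with bounded Gamma or Weibull kernels, and its exponent does not depend on the model. The data need not come from the model, and the interactions need not be weak. With $N$ denoting the input size, the proof has three steps.

1. A concave program gives an exponential tilt of the prior under which every event has $O(\log N)$ expected children, whatever the data are.
2. Under the posterior, all local counts stay close to their means under this tilt.
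3. Histories with such counts fall into $N^{o(1)}$ classes, and histories in one class have nearly the same influence on the future. A forward sweep that resamples within each class then has small error.

We borrow several ideas. Twisted particle methods also change the measure to anticipate future data (Guarniero et al., 2017). Resampling a search tree within classes goes back to Chen (1992). Summarizing distant sources by local moments is the principle of the fast multipole method (Greengard and Rokhlin, 1987). Step 2 is in the spirit of superstability estimates (Ruelle, 1970) and uses the hole-filling iteration of Widman (1971).

Section 2 defines the model. Section 3 states the main theorem and the algorithm, and Section 4 treats parameter inference and the lower bound. Section 5 proves the main theorem, and Section 6 concludes. The supporting estimates are proved in the appendices.

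## 2. Deep Neyman-Scott Processes

**Generative Mechanism** A model $\mathcal M$ consists of finitely many nodes in layers $0,\dots,L$, edges that go down one layer, and a kernel $\phi_{v'v}$ for each edge $v'\to v$. Absent edges have kernel zero. Layer $0$ is observed. Each node has a base rate $\mu_v\ge0$, which is positive in layer $L$. Given the layer above, the events of node $v$ form a Poisson process on $[0,T]$ with intensity

$$\lambda_v(t)=\mu_v+\sum_{(v',t')}\phi_{v'v}(t-t'),$$

where the sum runs over the events of the layer above. The model of Hong et al. (2024) has $\mu_v=0$ below the top layer. The rates are part of the input, since those authors let them vary between sequences.

**The Kernel Function** The following is our only assumption on $\mathcal M$.

**Assumption 1** *Every node below layer $L$ has a parent. The kernel of each edge vanishes for $t\le0$, and for $t>0$ it equals*

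$$\phi(t)=\gamma\,t^a e^{-bt^k},\qquad \gamma,b>0,\quad a\ge0,\quad k\ge1,$$

*with parameters that may depend on the edge.*

This covers all bounded Gamma kernels ($k=1$) and all bounded Weibull kernels ($a=k-1$). Every such kernel is unimodal.

**Density** The data $\mathbf x$ consist of $n\ge1$ events of layer $0$, at times $0<x_1\le\dots\le x_n\le T$. Let $\mathbf z$ be a configuration of $|\mathbf z|$ hidden events. For an event $u=(v,t)$, write $\lambda_u(\mathbf z)=\lambda_v(t)$ and $\kappa(u)=\sum_{v'}\int_0^{T-t}\phi_{vv'}$. Put

$$w(\mathbf z)=\prod_{u\in\mathbf z}e^{-\kappa(u)}\prod_{u\in\mathbf z\cup\mathbf x}\lambda_u(\mathbf z),\qquad Z=\int w(\mathbf z)\,d\mathbf z .$$

Here $d\mathbf z$ sums over the number $j$ of events at each hidden node, integrates over their times, and divides by $j!$. The posterior $\Pi$ has density $w/Z$. Up to the constant of the reference Poisson process, the marginal likelihood is $f(\mathbf x)=e^{-T\sum_v\mu_v}Z$.

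## 3. Posterior Sampling

For $\varepsilon\in(0,1)$, define the input size by

$$N=\Big\lceil n+T+\frac1{x_1}+\frac1\varepsilon+\sum_v\mu_v+\sum_{v\text{ in layer }L}\frac1{\mu_v}\Big\rceil .$$

An operation is a real arithmetic operation, a comparison, a rounding, a uniform random draw, or an evaluation of $\exp$, $\log$ or $\kappa$.

**Theorem 2** *There is an absolute constant $c$ with the following property. For every model $\mathcal M$ satisfying Assumption 1, there are a constant $C_{\mathcal M}$ and a randomized algorithm that, on every input $(\mathbf x,T,\mu,\varepsilon)$, uses at most $C_{\mathcal M}N^c$ operations and returns $\hat f$ and $\hat{\mathbf z}$ with*

$$\mathbb E\,\big|\hat f/f(\mathbf x)-1\big|\le\varepsilon,\qquad \|\mathrm{Law}(\hat{\mathbf z})-\Pi\|_{\mathrm{TV}}\le\varepsilon .$$

From now on, $C$ and the constants in $O(\cdot)$ depend only on $\mathcal M$ and may change between occurrences. By increasing $N$, we may assume that it exceeds any such constant. A quantity is *polylogarithmic* if it is at most $(\log N)^C$.

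### 3.1 Discretization

Let $t_0=N^{-6}$ and $h=T/\lceil TN^7\rceil$. The grid times are the multiples of $h$ in $(t_0,T]$. A *hidden site* $q$ is a hidden node together with a grid time $t_q$, and $z_q$ counts the events of that node in $(t_q-h,t_q]$. Each observed event $i$ is a separate *observed site*, with $t_i=h\lceil x_i/h\rceil$ and $z_i=1$. The letter $p$ denotes a site of either kind. There are at most $N^9$ sites.

Appendix A chooses $\eta=N^{-C}$ and $R=C\log N$. We call the intervals $(jR,(j+1)R]$ *segments*. If $t_q\le t_p$ lie in the same or adjacent segments, let $\phi_{qp}=\phi(t_p-t_q+h)$, where $\phi$ is the kernel between the two nodes. Otherwise let $\phi_{qp}=0$. For $p$ at node $v$, put $\mu_p=\mu_v+\eta$. Define

$$\lambda_p(z)=\mu_p+\sum_q\phi_{qp}z_q,\qquad h_q=he^{-\kappa(q)},\qquad \bar w(z)=\prod_q\frac{(h_q\lambda_q(z))^{z_q}}{z_q!}\prod_i\lambda_i(z).$$

Let $\tilde w$ be the density that spreads the mass $\bar w(z)$ uniformly over the configurations with counts $z$.

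**Proposition 3** $\int|\tilde w-w|\,d\mathbf z=O(N^{-2})Z$.

The proof is in Appendix A.

### 3.2 Tilting the Prior

Like virtual events, our tilt passes information upward from the data. Given positive numbers $s_i$ at the observed sites, define, from the bottom layer to the top,

$$G_q=\sum_p\phi_{qp}s_p,\qquad s_q=h_qe^{G_q}.\tag{1}$$

Then define $m_p=s_p\lambda_p(m)$ from the top layer to the bottom. Write $\bar\phi_p=\max_q\phi_{qp}$.

**Proposition 4** *The $s_i$ can be chosen so that $m_i=1$ at every observed site. For this choice:*

1. *$N^{-C}\le s_p\le N^C$, $N^{-C}\le m_q\le CN^2$, and $G_q\le C\log N$.*
2. *The sum of $s_p\bar\phi_p$ over the sites in any time interval of length $2LR$ is at most $C\log^2N$.*
3. *For any constant $C'$, a positive vector $\hat m$ with $\|\hat m-m\|_1\le N^{-C'}$ can be computed in $O(N^{c'})$ operations, where $c'$ is absolute.*

The proof is in Appendix B. Let $\psi(r)=r-1-\log r\ge0$, and put

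$$P(z)=\prod_q\mathrm{Poi}\big(z_q;s_q\lambda_q(z)\big),\qquad W(z)=P(z)\prod_ie^{-\psi(s_i\lambda_i(z))},\qquad Z_*=\sum_zW(z).\tag{2}$$

The law $P$ is a discrete DNSP with mean $m$. Since $\sum_ps_p\lambda_p(z)=\sum_ps_p\mu_p+\sum_qG_qz_q$, Equation 1 shows that $W$ is a constant multiple of $\bar w$.

### 3.3 Signatures

Order the sites by time, and at equal times from the top layer down. A *cut* divides this order into past and future sites. A *prefix* $\omega$ assigns counts to the past sites. We write $W(\omega)$ for the product of the factors in Equation 2 that belong to past sites.

A *run* is a set $I$ of consecutive sites of one hidden node, and $\omega(I)=\sum_{q\in I}\omega_q$. With sufficiently large constants $C_0,C_1,C_2$, set

$$K=(\log N)^{C_0},\qquad \nu=K^{-5},\qquad J=\lceil C_1\log(1/\nu)\rceil .$$

**Definition 5 (admissible prefix)** *A prefix $\omega$ is admissible if every run $I$ of past sites that spans time at most $2R$ satisfies*

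$$|\omega(I)-\hat m(I)|\le\sigma_I:=\sqrt{K\hat m(I)}+K .$$

Let $t$ be the time of the last past site, and call $r_q=t-t_q+h$ the *age* of $q$. Only past sites in the segment of $t$ or the preceding segment affect the future. At each hidden node, split these sites into at most four *groups*, according to their segment and to whether $r_q\le1$.

**Definition 6 (signature)** *The signature of $\omega$ records which groups contain events. For each such group it also records the following.*

1. *The smallest and largest ages of its events, rounded down and up, respectively, to integer powers $r_-$ and $r_+$ of $1+\nu$.*
2. *The integers $\lfloor U_{I,j}(\omega)/(\nu\sigma_I)\rfloor$, for every bin $I$ and every integer $0\le j\le\log_2(1/\nu)$.*

*To define the bins, put $A=r_+-r_-$ and $\rho=\nu^{C_2}\min(A,1)$, and split $[0,A]$ at the points $\rho(1+1/J)^l$, $l\ge0$. If $A=0$, there is one bin. Identify a bin with the run of sites in the group whose offset $d_q=r_q-r_-$ lies in it. For the first bin, $U_{I,j}(\omega)=\omega(I)$. For a bin with left endpoint $d_I>0$,*

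$$U_{I,j}(\omega)=\sum_{q\in I}\Big(\frac{d_q-d_I}{d_I/J}\Big)^j\omega_q .$$

We write $\omega\sim\omega'$ for admissible prefixes with the same cut and the same signature.

### 3.4 The Sampler

Let $\hat W$ be $W$ computed with $\hat s_p=\hat m_p/\lambda_p(\hat m)$, where $\hat m_i=1$. Admissible counts are below $N^3$. By Proposition 4, we can therefore choose $C'$ so that $1/2\le\hat W/W\le2$ on all admissible prefixes.

**Algorithm 1** Posterior sampling and likelihood estimation

1. Compute $\hat m$. Start a list with the empty prefix, with multiplicity $\chi=1$.
2. For each site in order:
   - Replace every prefix by all its admissible extensions to this site. They inherit its multiplicity.
   - In each signature class, let $\Lambda=\sum_\omega\chi(\omega)\hat W(\omega)$. Replace the class by $B=N^{22}$ independent draws with probabilities $\chi(\omega)\hat W(\omega)/\Lambda$. Each draw of $\omega$ contributes multiplicity $\Lambda/(B\hat W(\omega))$.
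3. Return $\hat f=e^{-T\sum_v\mu_v}\sum_z\chi(z)\bar w(z)$.
4. Draw $z$ with probability proportional to $\chi(z)\bar w(z)$, place its events uniformly in their grid intervals, and return the result as $\hat{\mathbf z}$. If the list is empty, return the empty configuration.

## 4. Inference

Simulating the model forward from $\hat{\mathbf z}$ gives the predictive law of future events within total variation distance $\varepsilon$. Theorem 2 also permits global parameter estimation, without the stability condition used by Hong et al. (2024, Assumption 37).

**Corollary 7** *Fix an architecture as in Assumption 1 and a compact box $\Theta$ of positive top-layer rates and Gamma or Weibull parameters. Suppose that each shape parameter is either fixed at one or greater than one throughout $\Theta$. In time polynomial in $N$, with degree depending on $\dim\Theta$, one can find $\hat\theta$ such that, with probability at least $1-\varepsilon$,*

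$$\log f_{\hat\theta}(\mathbf x)\ge\sup_{\theta\in\Theta}\log f_\theta(\mathbf x)-\varepsilon .$$

**Proof** Our constants depend on the kernels only through bounds on their parameters and a lower bound on the nonzero exponents $a$. Hence one choice of $\eta$ and $R$ serves all of $\Theta$. By Appendix A, $\log Z$ is within $O(N^{-2})$ of $\log\sum_{|z|\le N^3}\bar w(z)$.

The latter is $N^4$-Lipschitz in $\theta$. Indeed, $\kappa$ and the logarithms of the nonzero $\phi_{qp}$ have polylogarithmic Lipschitz constants, since all lags lie in $[h,2R+1]$. At each point of an $N^{-6}$-net of $\Theta$, take the median of $O(\log N)$ runs of Algorithm 1. With probability at least $1-1/N$, all medians have relative error $O(N^{-2})$. Return the best point. ∎

The model must be held fixed in Theorem 2.

**Proposition 8** *Unless NP = RP, no randomized algorithm approximates $f(\mathbf x)$ within a factor of two, with probability $3/4$, in time polynomial in both $N$ and the number of nodes. This holds even for $L=1$ and the kernel $e^{-t}$.*

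**Proof** For some $\varepsilon_0>0$, approximating the minimum vertex cover size $\tau$ within a factor $1+\varepsilon_0$ is NP-hard on graphs of maximum degree three (Alimonti and Kann, 2000). Take such a graph with $r$ vertices, none isolated, so that $\tau\ge r/4$.

Use one hidden node per vertex, with rate $1/r$. Use one observed node per edge, joined to its two endpoints, with one event at time $T=1$. If the vertices carry $n_v$ events, the intensity at the edge $vv'$ lies between $(n_v+n_{v'})/e$ and $n_v+n_{v'}\le2^{n_v+n_{v'}}$. In particular, $w$ vanishes unless the occupied vertices form a cover. Hence $e^{-5r}r^{-\tau}\le Z\le e^{8r}r^{-\tau}$, and a factor-two approximation determines $\tau$ up to $O(r/\log r)$. ∎

## 5. Convergence of the Sampler

Fix a cut whose last past site has time $t$. An *input* is a nonnegative vector $y$ supported on the future sites $p$ below the top layer with $t_p<t+2R$. A prefix produces the input

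$$y_p(\omega)=\sum_{q\text{ past}}\phi_{qp}\omega_q .$$

Let $V(y)$ be the sum, over future counts $\xi$, of the product of the future factors in Equation 2, with intensities $y_p+\lambda_p(\xi)$. Then $Z_*=\sum_\omega W(\omega)V(y(\omega))$.

**Proposition 9** *The admissible complete configurations have total $W$-weight $(1-O(N^{-4}))Z_*$. Moreover, at every cut,*

$$\sup_yV(y)\sum_\omega W(\omega)\le e^KZ_* .$$

**Proposition 10** *At every cut, the admissible prefixes have at most $\exp(C(\log\log N)^4)$ signatures. If $\omega\sim\omega'$, then every future site satisfies*

$$|y_p(\omega')-y_p(\omega)|\le K^{-1}\sqrt{y_p(\omega)\min\{y_p(\omega),\bar\phi_p\}} .$$

These are proved in Appendices C and D. The factor $e^K$ in Proposition 9 is superpolynomial. The next result reduces it to a constant within signature classes.

**Proposition 11** *At every cut,*

$$\sum_{\omega\text{ admissible}}W(\omega)\max_{\omega'\sim\omega}V(y(\omega'))\le e^2Z_* .$$

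**Proof** Let $\delta=1/K$, $y=y(\omega)$ and $y'=y(\omega')$. By Proposition 10, we can write $y'_p=y_p(1+r_p)$ with $|r_p|\le\delta$ and $y_pr_p^2\le\delta^2\bar\phi_p$. Define the input $y''_p=y_p(1+r_p)^{1/\delta}$, so that $y'=y^{1-\delta}(y'')^\delta$ coordinatewise. Since $(1+r)^{1/\delta}\le e^{r/\delta}\le1+r/\delta+r^2/\delta^2$ for $|r|\le\delta$,

$$(1-\delta)y_p+\delta y''_p-y'_p\le y_pr_p^2/\delta\le\delta\bar\phi_p .$$

By Equation 2, $e^{\langle s,y\rangle}V(y)$ is a power series in $y$ with nonnegative coefficients. Hölder's inequality and part 2 of Proposition 4 give

$$V(y')\le V(y)^{1-\delta}V(y'')^\delta e^{\langle s,(1-\delta)y+\delta y''-y'\rangle}\le e\,V(y)^{1-\delta}(\sup V)^\delta .$$

Multiply by $W(\omega)$, sum, and apply Hölder's inequality again. By Proposition 9, the result is at most $eZ_*^{1-\delta}(e^KZ_*)^\delta=e^2Z_*$. ∎

**Proof of Theorem 2** Resampling preserves expected multiplicities. Thus $\mathbb E\chi(\omega)=1$ for every admissible prefix, before and after resampling at its cut.

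Let $Q(\omega)\le W(\omega)V(y(\omega))$ be the total $W$-weight of the admissible completions of $\omega$. We follow the quantity $X=\sum_\omega\chi(\omega)Q(\omega)$. Initially $X=(1-O(N^{-4}))Z_*$, and extension does not change it. A resampling step changes it by an amount $\Delta X$ with conditional mean zero and conditional variance at most

$$\frac1B\sum_{\text{classes}}\Big(\Lambda\max_{\omega'\text{ in the class}}\frac{Q(\omega')}{\hat W(\omega')}\Big)^2 .$$

The square root of a sum of squares of nonnegative terms is at most their sum. Hence Proposition 11 gives

$$\mathbb E|\Delta X|\le\frac4{\sqrt B}\sum_{\omega\text{ admissible}}W(\omega)\max_{\omega'\sim\omega}V(y(\omega'))\le\frac{4e^2Z_*}{N^{11}} .$$

There are at most $N^9$ steps, so the final value $X=\sum_z\chi(z)W(z)$ satisfies $\mathbb E|X/Z_*-1|=O(N^{-2})$.

For a set $E$ of count vectors, put $X(E)=\sum_{z\in E}\chi(z)W(z)$. The conditional probability that the output lies in $E$ differs from $X(E)/Z_*$ by at most $|1-X/Z_*|$. Also, $\mathbb EX(E)$ is the weight of the admissible part of $E$. The law of the output counts is therefore within $O(N^{-2})$ of $W/Z_*$. Proposition 3 transfers both conclusions to the continuous model, with errors $O(N^{-2})\le\varepsilon$.

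By Proposition 10, the list never has more than $N^{26}$ entries. Each entry has at most $N^9$ coordinates. Its admissibility, signature and weight are computed by sums over sites, pairs of sites and runs. With part 3 of Proposition 4, this bounds the cost by $C_{\mathcal M}N^c$ for an absolute $c$. ∎

## 6. Conclusion

For a fixed temporal DNSP with bounded Gamma or Weibull kernels, posterior sampling and likelihood approximation take polynomial time on every data set. Adding layers does not raise the exponent.

This is a statement about complexity. We have not optimized $c$, which is large, and our $C_{\mathcal M}$ grows rapidly with the model. We do not bound the mixing time of the virtual-event chain. The proof also does not cover unbounded kernels or spatial windows. A useful next step would be a practical sampler that combines the tilt with a small number of signature moments.

## Appendix A. Discretization

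**Proof of Proposition 3** For $\eta\in[0,1]$, let $w^\eta$ be $w$ with $\eta$ added to each factor $\lambda_u$ whose event has time at least $t_0/2$. Let $Z(\eta)=\int w^\eta\ge Z$.

*Step 1: the number of events.* The product of the observed intensities is at most $(N+1+C|\mathbf z|)^n\le n!\,e^{N+1+C|\mathbf z|}$. For any constant $A$, integrating out layer $\ell$ gives

$$\int A^{|\mathbf z_\ell|}\prod_{u\in\mathbf z_\ell}(\lambda_u+1)\,d\mathbf z_\ell\le\exp\big(CA(N^2+|\mathbf z_{\ell+1}|)\big).$$

Apply this for $\ell=1,\dots,L$ to obtain $\int e^{|\mathbf z|}w^\eta\le e^{CN^2}$. The same bound holds for $\tilde w$, because $h\sum_{q'}\phi_{qq'}\le C$.

For a lower bound on $Z$, consider the following configurations. For each $0\le j<\lfloor TN\rfloor$, each node of layer $\ell\ge1$ has one event in the interval of length $1/(2LN)$ that starts at $(j+1-\ell/L)/N$. Every event below the top, hidden or observed, then has a parent-node event at a lag in $[1/(2LN),2/N]$. All intensities are at least $N^{-C}$, so $Z\ge e^{-CN^2\log N}$. Therefore

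$$\int_{|\mathbf z|>N^3}e^{|\mathbf z|/2}(w^\eta+\tilde w)\le e^{-N}Z .\tag{3}$$

*Step 2: early events.* Map $[0,1/N]$ affinely onto $[t_0,1/N]$, and leave later times fixed. The observed events do not move. Each positive lag is multiplied by a factor in $[1-N^{-5},1]$, so each kernel value is multiplied by at least $(1-N^{-5})^a$. No $\kappa(u)$ increases, and the Jacobian is at least $(1-N^{-5})^{|\mathbf z|}$.

Let $E$ be the set of configurations in $(t_0,T]$ with at most $N^3$ events. This change of variables and Equation 3 give $\int_Ew\ge(1-O(N^{-2}))Z$.

*Step 3: the added base rate.* We have $Z'(\eta)=\int w^\eta\sum_u(\lambda_u+\eta)^{-1}$, with the sum over hidden and observed events of time at least $t_0/2$.

For such an event $u$, add a chain of ancestors reaching the top layer, with successive lags in $[t_0/(4L),t_0/(2L)]$. The chain is empty if $u$ is in the top layer. Adding events decreases no intensity, so the new configuration has weight at least $N^{-C}w^\eta(\mathbf z)/(\lambda_u+\eta)$. The possible chains have volume at least $N^{-C}$. For nonnegative $F$,

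$$\iint F(\mathbf z\cup\{u_1,\dots,u_j\})\,du_1\cdots du_j\,d\mathbf z\le\int|\mathbf z|^jF(\mathbf z)\,d\mathbf z .$$

Together with Equation 3, this yields

$$Z'(\eta)\le N^C\int(|\mathbf z|+n)^{L+1}w^\eta\le N^{C}Z(\eta).$$

We can thus fix $\eta=N^{-C}$ with $Z(\eta)\le(1+N^{-2})Z$. We then fix $R=C\log N$ so that $N^3\phi(t)\le\eta$ for all kernels and all $t\ge R-1$.

*Step 4: rounding.* For $0<t\le t'\le t+2h$ and $t\le2R+1$, the form of the kernel gives

$$\phi(t')\ge(1-N^{-6})\phi(t).\tag{4}$$

A pair of events with true lag $t$ has grid lag $t_p-t_q+h\in(t,t+2h)$. On $E$, the terms dropped from an intensity by the segment rule total at most $\eta$. Rounding changes each $\kappa$ by $O(h)$. Hence Equation 4 gives $\tilde w\ge(1-O(N^{-2}))w$ on $E$.

Conversely, let $\mathbf z^-$ be obtained by moving layer $\ell$ earlier by $2\ell h$. This map preserves volume and increases all lags between adjacent layers by $2h$. If $\tilde w(\mathbf z)>0$, all shifted times exceed $t_0/2$. By Equation 4, $\tilde w(\mathbf z)\le(1+O(N^{-2}))w^\eta(\mathbf z^-)$ for such $\mathbf z$ with $|\mathbf z|\le N^3$.

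It follows that $\int\tilde w\le(1+O(N^{-2}))Z$ and $\int\min(w,\tilde w)\ge(1-O(N^{-2}))Z$, which proves the claim. ∎

## Appendix B. The Tilted Prior

**Proof of Proposition 4** Through Equation 1, regard

$$\Phi=\sum_p\mu_ps_p-\sum_i\log s_i$$

as a function of $(s_i)\in(0,\infty)^n$. It is at least $\sum_i(\eta s_i-\log s_i)$, so it has a minimizer. By the chain rule, the total derivative $A_p$ of $\sum_{p'}\mu_{p'}s_{p'}$ with respect to $s_p$ satisfies $A_p=\mu_p+\sum_qA_qs_q\phi_{qp}$. Hence $A_p=\lambda_p(m)$. At the minimizer $\lambda_i(m)=1/s_i$, which says that $m_i=1$.

*Part 1.* Let $M_\ell$ be the sum of $m$ over layer $\ell$, with $M_0=n$ and $M_{L+1}=0$. Summing over the sites of layer $\ell$ gives $\sum_qm_qG_q\le M_{\ell-1}$. Split these sites according to whether $G_q>A$. For any $A>0$,

$$M_\ell\le M_{\ell-1}/A+Ce^A(N^2+M_{\ell+1}).$$

We claim that $M_\ell\le\alpha M_{\ell-1}+C_\alpha N^2$ for every $\alpha>0$. This is immediate for $\ell=L$. For smaller $\ell$, take $A=2/\alpha$, use the claim for $\ell+1$ with parameter $1/(2Ce^A)$, and absorb $M_\ell/2$ on the left.

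Thus every $M_\ell$ is at most $CN^2$, and $\eta\le\lambda_p(m)\le CN^2$. The remaining bounds follow from $m_q=h_qe^{G_q}\lambda_q(m)$ and $s_p=m_p/\lambda_p(m)$.

*Part 2.* Consider the sites $p$ with $t_p\in[t,t+1]$, and let $t'$ be the earliest grid time that is at least $t-1$. For a hidden site $q$, let $q'$ be the site of the same node at time $t'$. We claim that $\phi_{qp}\le C\phi_{q'p}$.

If $t'$ is the first grid time, then $q'$ has the largest possible lag, this lag is at most $3$, and $\phi(r)\asymp r^a$ on $(0,3]$. Otherwise its lag lies in $[1,3]$, where the kernel is bounded below. This proves the claim. Hence $\sum_ps_p\bar\phi_p\le C\sum_{q'}G_{q'}\le C\log N$. Now sum over $O(R)$ unit intervals.

*Part 3.* For positive vectors $u$ on the hidden sites, let

$$\Psi(u)=\sum_qu_q\Big(1+\log\frac{h_q\lambda_q(u)}{u_q}\Big)+\sum_i\log\lambda_i(u).$$

At $u=m$ its partial derivatives are $\log(h_q/s_q)+G_q=0$. Its second derivative in direction $\zeta$ is at most

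$$-\sum_q\frac{((\mathrm{Id}-E)\zeta)_q^2}{u_q},\qquad (E\zeta)_q=\frac{u_q}{\lambda_q(u)}\sum_{q'}\phi_{q'q}\zeta_{q'} .$$

Take a box with sides $[N^{-C},N^C]$ that contains $m$. Since $E^L=0$, we have $\|(\mathrm{Id}-E)^{-1}\|\le N^C$ on this box. So $\Psi$ is $N^{-C}$-strongly concave there, and $|\Psi|\le N^C$.

It therefore suffices to maximize $\Psi$ to an inverse polynomial accuracy. In dimension $d\le N^9$, the ellipsoid method does this in $O(d^2\log N)$ iterations (Grötschel et al., 1988). Each iteration uses $O(N^{18})$ operations. ∎

## Appendix C. Local Concentration of the Posterior

**Lemma 12** *Suppose that $|\zeta(I)|\le\sqrt{u\,m(I)}+u$ for all runs $I$ contained in a run $I'$. If $g\ge0$ is unimodal on $I'$ and zero elsewhere, then*

$$|\langle g,\zeta\rangle|\le\sqrt{u\|g\|_\infty\langle g,m\rangle}+u\|g\|_\infty .$$

*The same holds with $\hat m$ in place of $m$.*

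**Proof** The sets $\{g>r\}$ are runs. Integrate their bounds over $0<r<\|g\|_\infty$ and use the Cauchy-Schwarz inequality. ∎

Call $(2LRj,2LR(j+1)]$ *block* $j$, for $j\in\mathbb Z$. The law $P$ is that of a branching process. Each hidden site $q$ receives a Poisson number of immigrants with mean $s_q\mu_q$. An event at $q$ has a Poisson number of children at each hidden site $p$, with mean $s_p\phi_{qp}$.

Let $z^j$ count the immigrants of block $j$ and their descendants, and let $m^j=\mathbb E_Pz^j$. The $z^j$ are independent, and $z^j$ affects counts and intensities only in blocks $j$ and $j+1$. Hence

$$H_j=\sum_{i\text{ in block }j}\psi(s_i\lambda_i(z))$$

depends only on $z^{j-1}$ and $z^j$. Let $D_j$ be the least $u\ge1$ such that $|z^j(I)-m^j(I)|\le\sqrt{u\,m(I)}+u$ for all runs $I$.

**Lemma 13** *There are polylogarithmic $K_2$ and $K_3$ such that $\mathbb E_Pe^{D_j/K_2}\le2$ and $H_j\le K_3(D_{j-1}+D_j)$.*

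**Proof** Let $\beta=C\log N$ bound all $G_q$. For $g$ supported on one hidden layer, put $g'_q=\sum_p\phi_{qp}s_p(e^{g_p}-1)$. Conditioning on the layer above gives

$$\log\mathbb E_Pe^{\langle g,z^j-m^j\rangle}=\langle e^g-1-g,m^j\rangle+\log\mathbb E_Pe^{\langle g',z^j-m^j\rangle}.$$

Suppose that $\|g\|_\infty\le1$. Then the first term is at most $\langle g^2,m^j\rangle$, and $\|g'\|_\infty\le2\beta\|g\|_\infty$. The Cauchy-Schwarz inequality and $\sum_qm_q^j\phi_{qp}s_p\le m_p^j$ give $\langle(g')^2,m^j\rangle\le4\beta\langle g^2,m^j\rangle$. Iterating, with $K_1=L(4\beta)^L$, we obtain

$$\log\mathbb E_Pe^{\theta(z^j(I)-m^j(I))}\le K_1\theta^2m(I)\qquad\text{for }|\theta|\le1/K_1 .$$

Take $\theta=\pm\min\{1,\sqrt{u/m(I)}\}/(2K_1)$ and a union bound over runs. This gives $P(D_j>u)\le N^Ce^{-u/(4K_1)}$, and so $\mathbb E_Pe^{D_j/(8K_1)}\le N^C$. Jensen's inequality proves the first claim, with $K_2=CK_1\log N$.

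For $i$ in block $j$, put $u_i=(D_{j-1}+D_j)s_i\bar\phi_i$ and $r_i=s_i\lambda_i(z)-1$. Apply Lemma 12 to $q\mapsto\phi_{qi}$ at each parent node. Since $s_i\lambda_i(m)=1$, we get $|r_i|\le C(\sqrt{u_i}+u_i)$. Also $1+r_i\ge s_i\eta\ge N^{-C}$, so

$$\psi(1+r_i)\le C\log N\cdot\min(r_i^2,|r_i|)\le Cu_i\log N .$$

Sum over $i$ and use part 2 of Proposition 4. ∎

**Lemma 14** *For $\mathcal J\subseteq\mathbb Z$, let $P_{\mathcal J}$ be the law of $(z^j)$ with density proportional to $\exp(-\sum_{l\in\mathcal J}H_l)$ with respect to $P$. There is a polylogarithmic $D$, independent of $\mathcal J$, such that $P_{\mathcal J}(\max_jD_j>D)=O(N^{-4})$.*

**Proof** Fix $j$, and let $S_r=\sum_{|l-j|\le r}D_l$. Condition on all $z^l$ with $|l-j|>r$. The remaining variables enter only $H_{j-r},\dots,H_{j+r+1}$, which are nonnegative. Bound the conditional normalizing constant from below by Jensen's inequality, using Lemma 13 and $\mathbb E_PD_l\le K_2$. The conditional density with respect to $P$ is then at most

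$$\exp\big(2K_2K_3(2r+1)+K_3(S_{r+1}-S_r)\big).$$

Consequently,

$$\mathbb E_{P_{\mathcal J}}\exp\big(S_r/K_2-K_3(S_{r+1}-S_r)\big)\le(2e^{2K_2K_3})^{2r+1}.$$

By Markov's inequality, there is a polylogarithmic $K_4$ such that

$$S_r\le K_4(2r+1+S_{r+1}-S_r)\tag{5}$$

fails with probability at most $N^{-5(2r+1)}$. At most $N$ blocks contain sites, and all other blocks have $D_l=1$. With probability $1-O(N^{-4})$, Equation 5 therefore holds for all $r$ and all blocks $j$ that contain sites.

With $\theta=K_4/(1+K_4)$, it reads $S_r\le\theta(S_{r+1}+2r+1)$. Since $S_r$ eventually grows linearly in $r$, iteration gives

$$D_j=S_0\le\sum_{r\ge0}\theta^{r+1}(2r+1)\le2(1+K_4)^2=:D .\qquad∎$$

**Proof of Proposition 9** A run spanning time at most $2R$ receives events from at most three of the $z^j$. If $\max_jD_j\le D$, then $z$ is admissible, because $K\ge9D$ and $\|\hat m-m\|_1\le1$. Lemma 14 with $\mathcal J=\mathbb Z$ gives the first claim.

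Let the time of the cut lie in block $j$. Dropping factors that are at most one gives

$$\sum_\omega W(\omega)\le\mathbb E_P\exp\Big(-\sum_{l\le j-1}H_l\Big).$$

In the branching description of $V(y)$, the input adds immigrants at hidden sites and adds intensity at observed sites. Its effects end before block $j+2$. Thus

$$V(y)\le\mathbb E_P\exp\Big(-\sum_{l\ge j+2}H_l\Big).$$

These two expectations involve disjoint sets of the $z^l$. Their product is therefore the normalizing constant $Z^\circ$ of $P_{\mathcal J}$ for $\mathcal J=\mathbb Z\setminus\{j,j+1\}$. By Lemmas 13 and 14,

$$Z_*/Z^\circ=\mathbb E_{P_{\mathcal J}}e^{-H_j-H_{j+1}}\ge\tfrac12e^{-4K_3D}\ge e^{-K}.\qquad∎$$

## Appendix D. Signatures

**Proof of Proposition 10** In each group, $r_-$ and $r_+$ take $O(\nu^{-1}\log N)$ values. Given these, there are $O(\log^2(1/\nu))$ bins. The weights in $U_{I,j}$ are monotone and lie in $[0,1]$. By Lemma 12, every admissible prefix satisfies

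$$|U_{I,j}(\omega)-U_{I,j}(\hat m)|\le\sigma_I\qquad\text{for all }j\ge0.\tag{6}$$

So each of the $O(\log^3(1/\nu))$ recorded integers takes $O(1/\nu)$ values. As $\log(1/\nu)=O(\log\log N)$, the bound on the number of signatures follows.

Now let $\omega\sim\omega'$, and fix a future site $p$. The segment rule keeps or drops a whole group at once. Consider a group that contains events and contributes to $p$, and put

$$x=t_p-t+r_->0,\qquad g(d)=\phi(x+d)\quad(0\le d\le A),\qquad g^*=\max g .$$

Note that $x+A\le3R$. Let $y$, $y'$ and $\hat y$ be the sums of $g(d_q)$ against $\omega$, $\omega'$ and $\hat m$, over the sites of the group with $d_q\in[0,A]$.

*Step 1: the size of $g$.* If $x\ge1$, unimodality and positivity of $\phi$ give $g^*\le Cg(0)$. If $x<1$, the ages in the group are at most one. Then $x+A\le2$ and $g^*\le Cg(A)$.

Undoing the rounding of $r_\pm$ changes $\log\phi$ by at most $(a+bk(3R)^k)\nu\le1$. So some event of $\omega$ in this group contributes at least $g^*/C$, and

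$$g^*\le C\min(y,\bar\phi_p).\tag{7}$$

By Lemma 12, $|y-\hat y|\le\sqrt{Kg^*\hat y}+Kg^*$. Hence $\hat y\le2y+3Kg^*\le CKy$. For a bin $I$, let $g_I$ be the infimum of $g$ on its interval. Then

$$g_I\sigma_I\le\sqrt{Kg^*\hat y}+Kg^*\le CK\sqrt{g^*y}.\tag{8}$$

*Step 2: light bins.* Call a bin *light* if $g\le\nu g^*$ on its whole interval, and *heavy* otherwise. By unimodality, the light bins form at most two intervals. Lemma 12, applied to $\omega-\hat m$ and $\omega'-\hat m$, bounds their contribution to $|y-y'|$ by $CK\sqrt{\nu g^*y}$.

*Step 3: heavy bins other than the first.* Choose $d$ in the bin with $g(d)>\nu g^*$. Then

$$\nu<\frac{g(d)}{g(d/2)}\le2^a\exp\big(-\tfrac b2\,d(x+d)^{k-1}\big),$$

so $d(x+d)^{k-1}\le C\log(1/\nu)$. The complex disc $|\zeta-d_I|\le2d_I/J$ lies within distance $3d/J\le d/2$ of $d$. On this disc $g$ is analytic, and

$$|(\log g)'(\zeta)|\le\frac a{|x+\zeta|}+bk|x+\zeta|^{k-1}\le\frac{C\log(1/\nu)}d .$$

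For large $C_1$, it follows that $|g|\le e\,g_I$ on the disc. By Cauchy's estimate, the bin contributes $\sum_jc_jU_{I,j}(\omega)$ to $y$, with $|c_j|\le e\,g_I2^{-j}$.

The recorded moments of $\omega$ and $\omega'$ differ by at most $\nu\sigma_I$. The other moments differ by at most $2\sigma_I$, by Equation 6. The contribution of the bin to $|y-y'|$ is therefore at most $C\nu g_I\sigma_I$.

*Step 4: the first bin.* Take $C_2\ge2$ such that $C_2\ge2+2/a$ for every nonzero exponent $a$. Suppose that $a>0$ and $x<\rho/\nu$. Then $g\le\gamma(2\rho/\nu)^a$ on $[0,\rho]$, whereas

$$g^*\ge g(\min(A,1))\ge\min(A,1)^a/C .$$

By the choice of $\rho$, the first bin is light in this case.

If the first bin is heavy, we thus have $a=0$ or $x\ge\rho/\nu$. The oscillation of $\log g$ on it is at most $a\rho/x+bk(3R)^{k-1}\rho\le C\nu$. Write $g=g_I+(g-g_I)$, and use the recorded count for the first term and Lemma 12 for the second. The contribution is again at most $C\nu g_I\sigma_I$.

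*Step 5: summation.* By Equation 8 and the number of bins,

$$|y-y'|\le CK\big(\sqrt\nu+\nu\log^2(1/\nu)\big)\sqrt{g^*y}\le CK^{-3/2}\sqrt{g^*y}.$$

Use Equation 7 and $y\le y_p(\omega)$, and sum over the $O(1)$ groups. Since $CK^{-3/2}\le K^{-1}$, the proposition follows. ∎
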